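# Exact excess risk bounds for vertex discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex discriminant analysis (VDA) places $k$ classes at the vertices of a regular simplex and fits a predictor under $\varepsilon$-insensitive Euclidean loss. Wu and Lange studied the Fisher consistency of this loss at a single radius $\varepsilon_0$, half the edge length. We determine the best possible inequality between excess misclassification error and excess loss, for every $k$, every $\varepsilon$ and every error level. The formula rests on the fact that the least favorable predictions are barycenters of faces of the simplex. It shows that a distribution-free guarantee exists exactly when $\varepsilon<\varepsilon_0$. When $\varepsilon\le\varepsilon_0-1/4$, excess error is at most twice the square root of excess loss, and no smaller constant works for all $k$. At the radius $\varepsilon_0$ we identify the distributions for which consistency survives and give a rate. We also find the optimal constants for the smoothed and squared losses used in computation.

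## 1. Introduction

Most classifiers are trained under one loss and judged under another. Fisher consistency links the two by requiring that an exact population minimizer of the training loss reproduce the Bayes rule. A fitted classifier is rarely an exact minimizer, since sampling noise, penalties and early stopping all leave some excess loss. One therefore needs a comparison inequality, which converts excess loss into excess misclassification error.

For binary margin losses, the best such inequality is known [Bartlett, Jordan and McAuliffe (2006)]. For several classes there is a general framework [Zhang (2004); Steinwart (2007); Tewari and Bartlett (2007)], along with explicit bounds for several families of losses [Ávila Pires and Szepesvári (2016); Nowak-Vila, Bach and Rudi (2019)]. Polyhedral losses and differentiable losses each have a theory of their own [Frongillo and Waggoner (2021); Khurana et al. (2025)]. With three or more classes, the loss behind VDA [Lange and Wu (2008)] is neither polyhedral nor differentiable.

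The closest earlier result is Proposition 1 of Wu and Lange (2010). It takes $\varepsilon$ to be the radius $\varepsilon_0$ at which the insensitive balls touch. It asserts that the vertex nearest a population minimizer represents a most probable class, and that distinct class probabilities make this vertex unique. It does not address other radii or approximate minimizers. Mroueh et al. (2012) later obtained comparison inequalities for least squares and two hinge losses under simplex coding. Their Remark 1 names the VDA loss among those for which it was unclear how to derive one. To our knowledge, none has appeared since.

This paper makes four contributions: (a) the optimal comparison inequality for $\varepsilon$-insensitive loss is computed exactly, (b) simple bounds with constants free of $k$ are extracted from it, (c) the result of Wu and Lange at $\varepsilon_0$ is corrected in a boundary case and made quantitative, and (d) optimal constants are found for their smoothed loss and for the squared loss of Landeros, Wu and Lange (2022).

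Section 2 fixes notation and examines a small example. Section 3 states the main result. Section 4 treats the radius $\varepsilon_0$, and Section 5 treats the two modified losses. Section 6 discusses implications and limitations. The supplement that follows it contains all proofs.

## 2. Excess risk in vertex discriminant analysis

### 2.1. The comparison function

Let $v_1,\dots,v_k$ be unit vectors forming a regular simplex in $\mathbb R^{k-1}$, and put
$$d=\sqrt{k/(k-1)},\qquad \varepsilon_0=d/\sqrt2 .$$
Every edge has length $2\varepsilon_0$. A random case consists of features $X$ and a vertex $Y$, with $p_j(x)=\Pr(Y=v_j\mid X=x)$. A measurable predictor $f$ assigns $x$ to the class $\hat\jmath(x)$ of a vertex nearest $f(x)$. Any fixed measurable rule may be used to break ties.

Our losses have the form $\phi(\|Y-f(X)\|)$, with $\phi$ convex and nondecreasing. Outside Section 5 we take $\phi(s)=\max\{s-\varepsilon,0\}$. For a probability vector $p$, define
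$$h_p(z)=\sum_j p_j\,\phi(\|z-v_j\|),\qquad \Delta_p(z)=h_p(z)-\min_w h_p(w).$$
The excess error and the excess loss of $f$ are
$$\mathcal E(f)=\mathrm E\Big[\max_j p_j(X)-p_{\hat\jmath(X)}(X)\Big],\qquad \mathcal L(f)=\mathrm E\big[\Delta_{p(X)}(f(X))\big].$$
The *comparison function* of the loss is
$$\Psi(t)=\inf\{\mathcal L(f):\mathcal E(f)\ge t\},\qquad 0\le t\le1,$$
where the infimum runs over all distributions and all predictors. It is the largest nondecreasing function for which $\Psi[\mathcal E(f)]\le\mathcal L(f)$ always holds. Positivity of $\Psi$ on $(0,1]$ implies Fisher consistency, and the size of $\Psi$ determines the rate.

### 2.2. A toy example with tangent balls

Take $k=3$, $\varepsilon=\varepsilon_0$ and $p=(0.7,0.3,0)$. The midpoint of $v_1$ and $v_2$ is the only point in both of their insensitive balls, so it is the only minimizer of $h_p$. It is equidistant from $v_1$ and $v_2$, although the probabilities are distinct. The uniqueness assertion of Wu and Lange therefore needs a further hypothesis, which Section 4 supplies.

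Tie breaking cannot remove the difficulty. Let $k$ be arbitrary, $\varepsilon\ge\varepsilon_0$ and $p=(1,0,\dots,0)$. A point on the same edge just beyond the midpoint is assigned to class 2. Its excess error is 1, while its loss is as small as we please. Hence
$$\Psi\equiv0\quad\text{whenever }\varepsilon\ge\varepsilon_0. \tag{2.1}$$

## 3. Comparison function of $\varepsilon$-insensitive loss

### 3.1. The exact formula

The answer involves one function for each size of face. Put $R_m=\sqrt{1-1/m}$ for $m\ge1$. For $m\ge3$, put $H_m=\sqrt{(m-1)/(m-2)}$ and
$$A_m(\lambda)=\left[R_m^2+\frac{(m-2)\lambda^2(4+\lambda^2)}{2m(1-2\lambda^2)}\right]^{1/2},\qquad 0\le\lambda<1/\sqrt2 .$$
On this interval, $m\lambda A_m(\lambda)+(m-2)\lambda^2/2$ increases from $0$ to $\infty$. Let $\lambda_m$ be the point where it equals 1, and define
$$\rho_m(\lambda)=\begin{cases}A_m(\lambda),&0\le\lambda\le\lambda_m,\\[4pt] \dfrac12\left(H_m+\lambda+\dfrac{R_{m-2}^2}{H_m+\lambda}\right),&\lambda_m\le\lambda\le\sqrt2 .\end{cases}$$
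The proof will show that the two expressions agree at $\lambda_m$.

**Proposition 1.** *Let $k\ge2$, $0\le\varepsilon\le\varepsilon_0$ and $\gamma=(\varepsilon_0-\varepsilon)/d$. Set*
$$S(\lambda)=\max\{0,\ \lambda-\gamma,\ \rho_3(\lambda)-R_3,\ \dots,\ \rho_k(\lambda)-R_k\}.$$
*Then for every $t\in[0,1]$,*
$$\Psi(t)=d\max_{0\le\lambda\le\sqrt2}\,[\lambda t-S(\lambda)]. \tag{3.1}$$

Together, (2.1) and (3.1) cover every radius. The term $\rho_m-R_m$ comes from a prediction at the barycenter of $m$ vertices, and the term $\lambda-\gamma$ comes from the midpoint of an edge. Only the latter depends on $\varepsilon$.

For $k=2$ the formula reduces to $\Psi(t)=(1-\varepsilon)t$. For $k=3$ we have $\lambda_3=1/\sqrt8$, and the two branches of $\rho_3$ are $(2-\lambda^2)/\sqrt{6-12\lambda^2}$ and $(\sqrt2+\lambda)/2$. If $\varepsilon\le1/2$, the choice $\lambda=\lambda_3$ gives $\Psi(1/2)\ge1-\sqrt3/2$. Equality is approached by taking $p=(1/2,0,1/2)$ and predicting a point just off the origin in the direction of $v_2$.

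### 3.2. Bounds that do not deteriorate with the number of classes

**Proposition 2.** *Let $k\ge3$ and $0\le\varepsilon<\varepsilon_0$, and write $g=\varepsilon_0-\varepsilon$.*

*(a) For all $t\in[0,1]$,*
$$\tfrac14\min\{dt^2,\,2gt\}\le\Psi(t)\le\min\{dt^2,\,gt\}.$$
*In particular, $\mathcal E(f)\le\max\{2\sqrt{\mathcal L(f)},\ 2\mathcal L(f)/g\}$.*

*(b) We have $\Psi(1)=g$ and $\displaystyle\lim_{t\downarrow0}\Psi(t)/t^2=\frac{k}{4(k-2)}$.*

*(c) Every predictor satisfies $\min\{1/4,g\}\,\mathcal E(f)^2\le\mathcal L(f)$. For each $g\in(0,1/\sqrt2\,]$, no larger constant is valid for all $k$.*

Since $1<d\le\sqrt{3/2}$, part (a) determines $\Psi$ up to absolute constants. Part (b) shows that the linear inequality available for two classes is lost once a third is added. It also shows that the leading constant for small errors does not depend on $\varepsilon$.

## 4. Consistency at the radius of tangency

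Although (2.1) excludes a distribution-free bound at $\varepsilon_0$, the example behind it puts no probability on a third class. This turns out to be the only obstruction. Define
$$\eta(p)=1-\max_j p_j-\max\{p_l:p_l<\max_j p_j\},$$
with $\eta(p)=1$ when $p$ is uniform. Thus $\eta(p)>0$ whenever at least three classes have positive probability.

**Proposition 3.** *Let $\varepsilon=\varepsilon_0$.*

*(a) For every distribution, every predictor and every $\eta_0\in(0,1]$,*
$$\mathcal E(f)\le\Pr[\eta(p(X))<\eta_0]+\max\left\{2\sqrt{\mathcal L(f)},\ \frac{54\,\mathcal L(f)}{\eta_0^2}\right\}.$$

*(b) For a given distribution, $\mathcal L(f_n)\to0$ forces $\mathcal E(f_n)\to0$ if and only if $\eta(p(X))>0$ almost surely.*

*(c) If $k\ge3$ and $0<\eta_0\le1/4$, there are a distribution with $\eta(p(X))=\eta_0$ and a predictor with $\mathcal E(f)=1/4$ and $\mathcal L(f)\le\eta_0^2$. Hence the order $\eta_0^{-2}$ in (a) is optimal.*

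Apply (a) with constant $X$, $\mathcal L(f)=0$ and an arbitrary tie-breaking rule. It shows that when $\eta(p)>0$, every vertex nearest a minimizer of $h_p$ represents a most probable class. This recovers the Fisher consistency conclusion of Wu and Lange, including uniqueness for distinct probabilities.

## 5. Smoothed and squared $\varepsilon$-insensitive loss

To apply Newton's method, Wu and Lange (2010) choose $0<\delta<\varepsilon$ and replace the loss on $[\varepsilon-\delta,\varepsilon+\delta]$ by the quartic
$$\phi(\varepsilon+\delta u)=\delta(1+u)^3(3-u)/16,\qquad |u|\le1. \tag{5.1}$$
Their consistency result does not cover this modification. Landeros, Wu and Lange (2022) instead square the original loss.

**Proposition 4.** *Let $k\ge2$.*

*(a) For the smoothed loss (5.1) with $\varepsilon=\varepsilon_0$,*
$$\delta t^2/6\le\Psi(t)\le\delta t^2/5,\qquad \lim_{t\downarrow0}\Psi(t)/t^2=\delta/6 .$$
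*Thus $\mathcal E(f)\le\sqrt{6\mathcal L(f)/\delta}$, and the constant 6 is optimal for every $k$ and $\delta$.*

*(b) For $\phi(s)=\max\{s-\varepsilon,0\}^2$ with $0\le\varepsilon\le\varepsilon_0$, we have $\Psi(t)=(\varepsilon_0-\varepsilon)^2t^2$.*

At $\varepsilon=0$, part (b) gives the least squares inequality in Theorem 1 of Mroueh et al. (2012).

## 6. Discussion

The customary radius $\varepsilon_0$ is the first at which VDA loses its distribution-free guarantee. Two remedies are available. One can leave a gap between the balls, and Proposition 2(c) shows that $g=1/4$ already gives the best square root bound valid for all $k$. Alternatively, one can smooth the loss. Smoothing was introduced for numerical reasons, but by Proposition 4 it also restores the guarantee.

The inequalities apply to every predictor, whether it comes from a lasso penalty, a group penalty or a kernel. They measure excess loss against all measurable functions. For linear VDA, $\mathcal L(f)$ therefore includes approximation error, and our results do not rule out masking. Wu and Lange observed that large balls can reduce masking. Balancing that benefit against the cost quantified here remains an open problem.

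## Supplement: Proofs of Propositions 1–4

We use the minimax theorem in the following form [Sion (1958)]. Suppose a continuous function is convex in one variable and concave in the other, on convex sets of which one is compact. Then the infimum over the first variable and the supremum over the second may be interchanged.

### S.1. Coordinates and three lemmas

Identify $z=\sum_jq_jv_j$ with its barycentric coordinates $q\in\mathbb R^k$, where $\sum_jq_j=1$. If $e_j$ is the $j$th coordinate vector and $r_j(q)=\|q-e_j\|$, then $\|z-v_j\|=d\,r_j(q)$. Let $\Sigma_m$ be the convex hull of $e_1,\dots,e_m$, let $b_m$ be its barycenter, and write $\Sigma=\Sigma_k$. For $\xi\in\Sigma$,
$$r_j(q)^2=1-2q_j+\|q\|^2,\qquad \sum_j\xi_jr_j(q)^2=\|q-\xi\|^2+1-\|\xi\|^2. \tag{S.1}$$
Nearest vertices thus correspond to largest coordinates, and $r_j(b_m)=R_m$ for $j\le m$. Projection onto $\Sigma$ increases no $r_j$, so $h_p$ attains its minimum on $\Sigma$.

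The boundary between classes 1 and 2 inside $\Sigma$ is the polytope
$$P=\{q\in\Sigma:q_1=q_2\ge q_j\text{ for all }j\}.$$
On $P$ we have $1/k\le q_1\le1/2$ and $2q_1^2\le\|q\|^2\le q_1$. Consequently
$$R_2\le r_1(q)\le R_k,\qquad r_1(q)\le r_j(q)\le\sqrt{3/2}. \tag{S.2}$$

The first lemma uses a standard exchange argument; compare Zhang (2004).

**Lemma 1.** *Let $\phi$ be convex and nondecreasing. If $p_1=\max_jp_j$ and $q_2=\max_jq_j$, then some $q'\in P$ has $h_p(q')\le h_p(q)$.*

*Proof.* Projection onto $\Sigma$ has the form $q_j\mapsto\max\{q_j-\theta,0\}$. It preserves the weak order of the coordinates and does not increase $h_p$, so assume $q\in\Sigma$. Exchanging $q_1$ with a larger coordinate exchanges the two corresponding distances and leaves the others alone. Because $p_1$ is maximal, this does not increase $h_p$. We may therefore assume $q_2\ge q_1\ge q_j$ for $j\ge3$. Exchanging $q_1$ and $q_2$ again does not increase $h_p$. By convexity, neither does replacing both by their average, which produces a point of $P$. ∎

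**Lemma 2.** *Suppose $\omega\in\Sigma$ and $q\in P$ satisfy $\langle q-\omega,q'-q\rangle\ge0$ for all $q'\in P$. Then $\omega_j=q_j$ whenever $q_j<q_1$.*

*Proof.* Put $u=q-\omega$ and $\mu=\langle u,q\rangle$. The choice $q'=b_k$ gives $\mu\le0$. If $0<q_j<q_1$, then $q+\tau(e_j-q)\in P$ for small $\tau$ of either sign, so $u_j=\mu$.

Let $J$ be the support of $q$. In the identity $\sum_{j\in J}q_j(u_j-\mu)=0$, every nonzero term has $q_j=q_1$. Hence $\sum_{j\in J}(u_j-\mu)=0$, that is,
$$|J|\mu=1-\sum_{j\in J}\omega_j\ge0 .$$
It follows that $\mu=0$ and that $\omega$ vanishes off $J$. ∎

The third lemma is a classical criterion for balls to intersect, familiar from proofs of Kirszbraun's extension theorem.

**Lemma 3.** *For $a_1,\dots,a_m\ge0$,*
$$\min_{w\in\Sigma}\max_{j\le m}\,[r_j(w)^2-a_j^2]=-\min_{\xi\in\Sigma_m}\Big[\sum_{j\le m}\xi_ja_j^2+\|\xi\|^2-1\Big].$$

*Proof.* Write the maximum as a maximum over $\xi\in\Sigma_m$, interchange it with the minimum, and apply (S.1). ∎

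### S.2. Proof of Proposition 1

Let $\sigma=e_1-e_2$. For $\lambda\ge0$ and $q\in P$, define
$$D_\lambda(q)=\max_{p\in\Sigma}\,[\lambda(p_1-p_2)-\Delta_p(q)/d].$$

**Step 1: Duality.** We claim that
$$\Psi(t)=d\sup_{\lambda\ge0}\Big[\lambda t-\max_{q\in P}D_\lambda(q)\Big]. \tag{S.3}$$
This is a version of the convexification argument of Bartlett, Jordan and McAuliffe (2006).

Write $\bar D=\max_PD_\lambda$. Taking $p=q=b_2$ shows that $\bar D\ge0$. If $v_l$ is nearest $z$, then
$$\lambda\big(\max_jp_j-p_l\big)-\Delta_p(z)/d\le\bar D .$$
This is immediate when $p_l$ is maximal, and otherwise it follows from Lemma 1 after relabeling. Taking expectations proves the inequality $\ge$ in (S.3).

For the converse, let $K$ be the convex hull of the compact set of pairs $(p_1-p_2,\Delta_p(q)/d)$ with $p\in\Sigma$ and $q\in P$. By the minimax theorem, the supremum in (S.3) equals
$$\sup_{\lambda\ge0}\min_{(u,y)\in K}[y+\lambda(t-u)]=\min\{y:(u,y)\in K,\ u\ge t\}.$$
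A minimizing $(u,y)$ is a finite mixture of pairs arising from points $(p^i,q^i)$. Let $X=i$ with the mixing probabilities, and set $p(i)=p^i$ and $f(i)=q^i-\tau\sigma$ with $\tau>0$. Vertex 2 is then uniquely nearest, so $\mathcal E(f)\ge u\ge t$. As $\tau\downarrow0$, we have $\mathcal L(f)\to dy$. This proves (S.3).

**Step 2: Separating the radius.** By (S.2), $r_j(q)\ge\varepsilon/d$ on $P$. Another application of the minimax theorem gives
$$D_\lambda(q)=\min_{w\in\Sigma}\max_j\big[\max\{r_j(w),\varepsilon/d\}-r_j(q)+\lambda\sigma_j\big].$$
The quantity $\varepsilon/d-r_j(q)+\lambda\sigma_j$ does not involve $w$ and is largest at $j=1$. Therefore
$$D_\lambda(q)=\max\{F(q),\ \lambda+\varepsilon/d-r_1(q)\}, \tag{S.4}$$
where
$$F(q)=\min_{w\in\Sigma}\max_j\,[r_j(w)-r_j(q)+\lambda\sigma_j].$$
The second entry in (S.4) has maximum $\lambda-\gamma$ over $P$, attained at $b_2$.

**Step 3: Reduction to barycenters.** For $2\le m\le k$, put
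$$F_m=\min_{w\in\Sigma}\max_{j\le m}\,[r_j(w)+\lambda\sigma_j]-R_m .$$
Since $r_1+r_2\ge2R_2$, with equality along the edge, $F_2=\max\{0,\lambda-R_2\}$. We now prove the key identity
$$\max_{q\in P}F(q)=\max_{2\le m\le k}F_m. \tag{S.5}$$

Let $s$ denote the left side. Clearly $F_m\le F(b_m)\le s$, so we may assume $s>F_2$. Put
$$c_l=s-\lambda\sigma_l,\qquad a_l(q)=r_l(q)+c_l .$$
Then $c_l>0$ for $l\ge2$, and every $a_l$ is positive on $P$. Consider the smooth function
$$G(\xi,q)=\sum_l\xi_la_l(q)^2+\|\xi\|^2-1\qquad\text{on }\Sigma\times P .$$
By Lemma 3, $\min_\xi G(\xi,q)$ is nonnegative when $F(q)\le s$ and is zero when $F(q)=s$. So $G$ has minimum 0. Fix a minimizer $(\xi,q)$, and abbreviate $r_l=r_l(q)$ and $a_l=a_l(q)$.

By (S.1), the equation $G=0$ reads
$$2\sum_l\xi_lc_lr_l=-\|q-\xi\|^2-\sum_l\xi_lc_l^2<0. \tag{S.6}$$
The inequality is strict because $\xi=q$ would force $\xi_2c_2^2>0$. Since only $c_1$ can be negative, $\xi_1>0$.

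The gradient of $G$ in $q$ is a positive multiple of $q-\omega$, where $\omega\in\Sigma$ has $\omega_l\propto\xi_la_l/r_l$. Lemma 2 therefore gives two facts: $\xi$ vanishes off the support of $q$, and $\xi_j>0$ whenever $0<q_j<q_1$.

Suppose the positive coordinates of $q$ are not all equal. Let $q_j=\alpha$ be the smallest of them, so that $j\ge3$ and $0<\xi_j<1$. Move both points toward $e_j$:
$$q(\tau)=q+\tau\,\frac{e_j-q}{r_j},\qquad \xi(\tau)=\xi+\tau\,\frac{e_j-\xi}{a_j}.$$
Each path is feasible for small $\tau$ of either sign, so the derivative of $G$ along each one separately vanishes. For the path $\xi(\tau)$, this fact and $G=0$ give
$$0=a_j^2-\sum_l\xi_la_l^2+2\xi_j-2\|\xi\|^2=a_j^2-\|e_j-\xi\|^2 .$$
Thus both paths have unit speed. Let primes denote derivatives at $\tau=0$. For the path $q(\tau)$ we obtain $\sum_l\xi_la_lr_l'=0$, and hence
$$\sum_l\xi_l'a_lr_l'=r_j'=-1 .$$
Unit speed also gives $(r_l')^2+r_lr_l''=1$. Along the two paths together, it follows that
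$$\begin{aligned}\tfrac12G''&=\|\xi'\|^2+2\sum_l\xi_l'a_lr_l'+\sum_l\xi_l\big[(r_l')^2+a_lr_l''\big]\\&=1-2+1+\sum_l\xi_lc_lr_l''=\sum_l\xi_lc_lr_l''.\end{aligned} \tag{S.7}$$

We show that this sum is negative. First, $r_j''=0$. For $l\ne j$ we have $r_l'=-(\|q\|^2-\alpha-q_l)/(r_lr_j)$, so $r_l''=\kappa(q_l)r_l$, where
$$\kappa(y)=\frac1B-\frac{T^2}{r_j^2B^2},\qquad B=1+\|q\|^2-2y,\qquad T=\|q\|^2-\alpha-y .$$
Hold $q$ fixed, let $y$ range over $[\alpha,q_1]$, and put $u=y-\alpha\in[0,1/2]$. Then $B=1+T-u\ge r_1^2>0$ and $r_j^2=1+T+u$. Differentiation yields
$$\tfrac12r_j^2B^3\,\frac{d\kappa}{dy}=(r_j^2+T)B-2T^2=1-u^2+(3-u)T .$$
Because $\|q\|^2\ge2y^2+\alpha^2$,
$$T\ge3y^2-2y(1+u)+u(1+u)\ge\tfrac13(1+u)(2u-1).$$
Substitution gives
$$1-u^2+(3-u)T\ge\tfrac23u(1+u)(2-u)\ge0,$$
so $\kappa$ is nondecreasing on $[\alpha,q_1]$. Moreover $\kappa(q_1)>0$. Indeed, $e_1$ does not lie on the line through $q$ and $e_j$, along which the first two coordinates agree, so $|r_1'|<1$.

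We have shown that $r_l''\le\kappa(q_1)r_l$ throughout the support of $\xi$, with equality at $l=1$. All coefficients $c_l$ with $l\ne1$ are positive. By (S.6) and (S.7),
$$\tfrac12G''\le\kappa(q_1)\sum_l\xi_lc_lr_l<0,$$
contradicting minimality.

The positive coordinates of $q$ are therefore equal. After permuting labels $3,\dots,k$, we have $q=b_m$ and $\xi\in\Sigma_m$ for some $m$. Lemma 3 and $G(\xi,b_m)=0$ show that every $w\in\Sigma$ has $r_l(w)\ge R_m+s-\lambda\sigma_l$ for some $l\le m$. Thus $F_m\ge s$, which proves (S.5).

**Step 4: Evaluation of $F_m$.** Let $m\ge3$. To prove $F_m=\rho-R_m$, it suffices to find $w\in\Sigma_m$ such that
$$r_j(w)\le\rho-\lambda\sigma_j\quad\text{for all }j\le m,\quad\text{with equality when }w_j>0. \tag{S.8}$$
The reason is that $w$ minimizes $\sum_jw_jr_j(\cdot)^2$ by (S.1). No point is therefore strictly closer than $w$ to all the vertices in its support.

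For $\lambda\le\lambda_m$, take $\rho=A_m(\lambda)$ and
$$w_3=\dots=w_m=\frac{1+\lambda^2}m,\qquad w_1=w_3-\frac{\lambda^2}2+\rho\lambda,\qquad w_2=w_3-\frac{\lambda^2}2-\rho\lambda .$$
These coordinates sum to 1. The definition of $\lambda_m$ gives $w_2\ge0$, with equality at $\lambda=\lambda_m$. Direct calculation shows that
$$r_3(w)^2=R_m^2-\frac{2\lambda^2}m+\frac{(m-2)\lambda^4}{2m}+2\rho^2\lambda^2=\rho^2 .$$
By (S.1), $r_1(w)^2=(\rho-\lambda)^2$ and $r_2(w)^2=(\rho+\lambda)^2$. Since $\rho>1/\sqrt2>\lambda$, condition (S.8) holds.

For $\lambda_m\le\lambda\le\sqrt2$, consider the segment from the barycenter of $e_3,\dots,e_m$ to $e_1$. Its length is $H_m$. At distance $y$ from its start,
$$r_1=H_m-y,\qquad r_3=\dots=r_m=\sqrt{R_{m-2}^2+y^2},\qquad r_2=\sqrt{r_3^2+2w_3}.$$
As $y$ grows, $r_3-r_1$ increases to $\sqrt2$. Meanwhile $r_2-r_3$ decreases, since $r_3$ increases and $w_3$ decreases. The point constructed above for $\lambda_m$ lies on this segment, and there both differences equal $\lambda_m$.

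Move along the segment until $r_3-r_1=\lambda$. Then $r_2-r_3\le\lambda$ and $w_2=0$, so (S.8) holds with $\rho=r_3$. The equations $\rho+y=H_m+\lambda$ and $\rho^2-y^2=R_{m-2}^2$ give the second branch of $\rho_m$. Both branches are valid at $\lambda_m$, so they agree there.

For $\lambda\ge\sqrt2$, condition (S.8) holds with $w=e_1$ and $\rho=\lambda$.

Finally, combine these values with (S.4), (S.5) and $\gamma\le R_2$. We find that $\max_PD_\lambda$ equals $S(\lambda)$ for $\lambda\le\sqrt2$ and equals $\lambda-\gamma$ for $\lambda\ge\sqrt2$. Because $t\le1$, values $\lambda>\sqrt2$ add nothing to (S.3). ∎

### S.3. Proof of Proposition 2

We first show that
$$F(q)\le\lambda^2\qquad\text{for }q\in P\text{ and }0\le\lambda\le1/2. \tag{S.9}$$
By (S.5) it is enough to bound each $F_m$. Put $\rho=R_m+\lambda^2$, so that $\rho>\lambda$ and $\rho-\lambda/2\le R_m$. For $\xi\in\Sigma_m$ and $u=|\xi_1-\xi_2|$, we have $\xi_1+\xi_2\ge u$ and $\|\xi\|^2\ge1/m+u^2/2$. Hence
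$$\begin{aligned}\sum_j\xi_j(\rho-\lambda\sigma_j)^2+\|\xi\|^2-1&\ge\rho^2-R_m^2-2\lambda R_mu+u^2/2\\&\ge2R_m\lambda^2-2R_m^2\lambda^2\ge0 .\end{aligned}$$
Lemma 3 gives $F_m\le\lambda^2$. In particular, $S(\lambda)\le\max\{\lambda^2,\lambda-\gamma\}$ for $\lambda\le1/2$.

Next we show that $S(\lambda)\ge\lambda^2/4$ on $[0,\sqrt2]$. For $\lambda\le\lambda_3$,
$$A_3(\lambda)^2\ge R_3^2+2\lambda^2/3+\lambda^4/6\ge(R_3+\lambda^2/4)^2 .$$
On $[\lambda_3,\sqrt2]$, the function $(\sqrt2+\lambda)/2-R_3-\lambda^2/4$ is concave and nonnegative at both endpoints. This proves the claim.

(a) The choice $\lambda=\min\{t/2,\gamma\}$ in (3.1) gives $\Psi(t)\ge d\lambda t/2$, which is the lower bound. The two upper bounds follow from $S\ge\lambda^2/4$ and $S\ge\max\{0,\lambda-\gamma\}$.

(b) We have $S(\lambda)\ge\lambda-\gamma$, with equality at $\sqrt2$. Thus $\Psi(1)=d\gamma=g$. As $\lambda\downarrow0$,
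$$\rho_m(\lambda)-R_m=\frac{m-2}{mR_m}\lambda^2+O(\lambda^4),$$
and the coefficient increases with $m$. Since $S\ge\lambda^2/4$, every maximizer in (3.1) is at most $4t$. Therefore $\Psi(t)/t^2\to dkR_k/[4(k-2)]$, and $dR_k=1$.

(c) Put $c=\min\{1/4,\gamma\}$ and $\lambda=2ct$. Both $\lambda^2$ and $\lambda-\gamma$ are at most $ct^2$. Hence $\Psi(t)\ge dct^2\ge\min\{1/4,g\}t^2$. Optimality follows from (b), by taking $t=1$ or by letting $t\downarrow0$ and then $k\to\infty$. ∎

### S.4. Proof of Proposition 3

(a) Suppose $\eta(p)\ge\eta_0$ and $z$ is assigned to a class that is not most probable. Label that class 2 and a most probable class 1. Then $\sum_{j\ge3}p_j\ge\eta_0$. Let $q$ minimize $h_p$ over $P$. Lemma 1 gives $\Delta_p(z)\ge\Delta_p(q)$.

On $P$ we have $h_p=d\sum_jp_jr_j-\varepsilon_0$, so Lemma 2 applies with $\omega_j\propto p_j/r_j(q)$. By (S.2), $\omega_j\ge p_j/\sqrt3$. Put $\theta=1-2q_1$. If $q_j=q_1$ for some $j\ge3$, then $\theta\ge1/3$. Otherwise $\theta=\sum_{j\ge3}\omega_j\ge\eta_0/\sqrt3$. In both cases $\theta\ge\eta_0/3$, and
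$$r_1(q)\ge\sqrt{(1+\theta^2)/2}\ge R_2+\eta_0^2/27 .$$
For $0\le\lambda\le\eta_0^2/27$, equations (S.4) and (S.9) now give $D_\lambda(q)\le\lambda^2$. Since $d\ge1$,
$$\Delta_p(z)\ge\lambda(p_1-p_2)-\lambda^2 .$$
Let $u$ be the contribution to $\mathcal E(f)$ from the event $\eta(p(X))\ge\eta_0$. Integration gives $\mathcal L(f)\ge\lambda u-\lambda^2$. The choice $\lambda=\min\{u/2,\eta_0^2/27\}$ yields
$$\mathcal L(f)\ge\min\{u^2/4,\ u\eta_0^2/54\}.$$
The complementary event contributes at most its probability.

(b) Sufficiency follows from (a) by letting $n\to\infty$ and then $\eta_0\downarrow0$. For necessity, note that $\eta(p(x))=0$ means there are two classes with $p_i(x)>p_j(x)$ and $p_i(x)+p_j(x)=1$. At such $x$, let $f_n(x)$ lie on their edge, at distance $1/(2n)$ from the midpoint toward $v_j$. At all other $x$, let $f_n(x)$ be the first point of a fixed countable dense set satisfying $\Delta_{p(x)}<1/n$. Then $\mathcal L(f_n)\le1/n$. If $\Pr[\eta(p(X))=0]>0$, however, $\mathcal E(f_n)$ is bounded away from 0.

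(c) Let $X$ be constant and $p=(b+1/4,b,\eta_0,0,\dots,0)$, where $b=3/8-\eta_0/2\ge1/4$. Then $\eta(p)=\eta_0$. Put $\nu=\eta_0/(2b)\le\min\{1/2,2\eta_0\}$. Starting from the midpoint of $v_1$ and $v_2$, move a distance $y$ toward $v_3$, where $y/\sqrt{\varepsilon_0^2+y^2}=\nu$. Call the resulting point $z$.

Since $\nu\le1/2$, the point $z$ is not past the centroid of the triangle, so it lies in $P$. It is outside all the insensitive balls, and the gradient of
$$b\|z-v_1\|+b\|z-v_2\|+\eta_0\|z-v_3\|$$
vanishes there. Thus $z$ minimizes the convex function $h_p-\frac14\phi(\|\cdot-v_1\|)$, which is bounded above by $h_p$. Consequently
$$\Delta_p(z)\le\tfrac14\phi(\|z-v_1\|)=\tfrac14\varepsilon_0\big[(1-\nu^2)^{-1/2}-1\big]<\nu^2/4\le\eta_0^2 .$$
A sufficiently small displacement in the direction $v_2-v_1$ gives the required predictor. ∎

### S.5. Proof of Proposition 4

The lower bounds use the familiar principle that smoothness yields a quadratic comparison inequality; see Nowak-Vila, Bach and Rudi (2019). Suppose $\phi'(0)=0$ and $\phi'$ is Lipschitz with constant $M$. Let $r$ be the distance to a vertex along a line traversed at unit speed in $\mathbb R^{k-1}$. The derivative of $\phi(r)$ is locally Lipschitz, and almost everywhere its second derivative is
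$$\phi''(r)(r')^2+\frac{\phi'(r)}r\,[1-(r')^2]\le M .$$
The same bound therefore holds for $h_p$.

At a point of $P$, the common distance $r$ to $v_1$ and $v_2$ lies in $[\varepsilon_0,1]$ by (S.2). The derivative of $h_p$ there in the unit direction $(v_1-v_2)/(2\varepsilon_0)$ is $-(p_1-p_2)\varepsilon_0\phi'(r)/r$. Minimizing the quadratic upper bound along this line gives
$$\Delta_p\ge\frac{\beta^2(p_1-p_2)^2}{2M},\qquad \beta=\min_{\varepsilon_0\le r\le1}\frac{\varepsilon_0\phi'(r)}r .$$
Lemma 1 and Jensen's inequality then yield
$$\Psi(t)\ge\beta^2t^2/(2M). \tag{S.10}$$

For the upper bounds, take $p=(\frac{1+t}2,\frac{1-t}2,0,\dots,0)$ and approach the midpoint of $v_1$ and $v_2$ from the side of $v_2$. By projection, $h_p$ attains its minimum on that edge. By reflection, it does so on the half nearer $v_1$. Hence
$$\Psi(t)\le\phi(\varepsilon_0)-\min_{0\le y\le\varepsilon_0}\Big[\tfrac{1+t}2\,\phi(\varepsilon_0-y)+\tfrac{1-t}2\,\phi(\varepsilon_0+y)\Big]. \tag{S.11}$$

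(a) Here $M=3/(4\delta)$. For $r=\varepsilon_0+\delta u$ with $0\le u\le1$,
$$\phi'(r)=\frac12+\frac{3u-u^3}4\ge\frac{1+u}2\ge\frac r{2\varepsilon_0},$$
with equality at $u=0$. For $\varepsilon_0+\delta\le r\le1$, we have $\phi'(r)=1\ge r/(2\varepsilon_0)$. Thus $\beta=1/2$, and (S.10) gives $\Psi(t)\ge\delta t^2/6$.

The bracket in (S.11) is nondecreasing for $y\ge\delta$. Substituting $y=\delta u$ gives
$$\Psi(t)\le\delta\max_{0\le u\le1}\Big(\frac{tu}2-\frac{3u^2}8+\frac{u^4}{16}\Big).$$
The inequality $u^4\le u^2$ bounds the right side by $\delta t^2/5$. It also confines the maximizer to $u\le8t/5$, so the right side is $\delta t^2/6+O(t^4)$.

(b) Write $g=\varepsilon_0-\varepsilon$. Then $M=2$ and $\beta=2g$, so (S.10) gives $\Psi(t)\ge g^2t^2$. The bracket in (S.11) equals $g^2-2gty+y^2$ for $y\le g$ and is nondecreasing afterward. Its minimum is $g^2(1-t^2)$, which gives the reverse inequality. ∎
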